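\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{Polynomial Homotopies for\\ Convex Semialgebraic Optimization}
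\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The homotopy method of Klingler and Netzer deforms a ball into the feasible set of a convex program and follows the optimal points by a differential equation. Its correctness theorem presupposes a suitable family of smooth compact convex sets. They construct such families for bounded rigidly convex sets and for a single concave constraint.

We prove that the method applies to every closed convex semialgebraic set with non-empty interior, bounded or not, however singular its boundary. The homotopy can be given by one polynomial in the time and the original variables, which works for almost every linear objective and for every rational one. An algebraic description of the same sets works for all objectives. Whenever an optimum exists, the path is analytic up to and including its endpoint, which is the optimal point of least norm. Conversely, only semialgebraic sets can be reached by polynomial homotopies. We also remove compactness from the correctness theorem and give an explicit homotopy for several quasi-concave and hyperbolic constraints.
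\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Methods for convex optimization depend on how the feasible set is represented. Semidefinite programming, for example, needs a linear matrix inequality, possibly in additional variables, and Scheiderer \cite{Sc} showed that some convex semialgebraic sets have no such representation. Klingler and Netzer \cite{KN} proposed a method that needs a different object: a family of smooth, positively curved convex sets $C_t$ leading from a ball to the feasible set $C$, together with functions $p_t$ that vanish on their boundaries. Their main theorem states that, for compact sets, the maximizers of a linear function on $C_t$ form the unique solution of a differential equation built from $p_t$.

In this paper, we determine which feasible sets can be treated in this way by algebraic means. The answer is the following:
\begin{quote}
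\emph{A closed convex set with non-empty interior can be reached from the unit ball by a polynomial homotopy if and only if it is semialgebraic.}
\end{quote}

Smooth approximations of a convex set are easy to obtain by convolution, and polynomial ones by letting the degree grow. A polynomial homotopy, in contrast, must approximate $C$ arbitrarily well \emph{in a fixed degree}, without losing convexity. This requirement also matters for correctness. For merely smooth homotopies, the path of optimal points may have no endpoint (Example~\ref{ex:oscillation}), whereas a bounded algebraic path always has one.

\paragraph{Related work}
The closest result is \cite[Theorem 6]{KN}, which is applied there to two classes of compact sets: those given by one smooth concave inequality, and rigidly convex sets. The second case rests on Nuij's smoothing of hyperbolic polynomials \cite{Nu}. Multiple constraints, quasi-convex constraints and unbounded sets are listed as open problems in \cite[Section 5]{KN}.

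Other path-following methods make assumptions on the constraint functions. Barrier methods \cite{FM}, and probability-one homotopies such as the one in \cite{XYF}, handle several convex constraints, also on unbounded sets. Lasserre \cite{La} allows non-convex constraints with non-vanishing gradients and proves that limits of stationary points of the barrier are optimal, without obtaining a unique path. Central paths of smooth problems can fail to converge \cite{BP}, and tame geometry is a known remedy \cite{GP}. Expanding a path in a Puiseux series at its endpoint is standard in numerical algebraic geometry \cite{MSW,SW}.

Approximations of convex bodies by algebraic ones of growing degree can be found in \cite{Ha,AKH}. The smoothing theorems for convex functions in \cite{GW,Az} use integration, which does not preserve semialgebraicity. The theorem of Efroymson and Shiota \cite{Ef,Sh} does preserve it, but gives no control of convexity for non-smooth functions. We are not aware of an earlier fixed-degree smoothing of general convex semialgebraic sets.

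Our proofs borrow several classical ideas. Gluing local approximations by maxima goes back to Richberg \cite{Ri} (see also \cite{GW,Az}). We use the normalization argument of Artin and Mazur \cite{AM} and Mostowski's separation theorem \cite{Mo}. Controlling the non-real preimages of a generic proper map is in the spirit of Akbulut and King \cite{AK}.

\paragraph{Main contributions}
Our main result is Theorem~\ref{thm:main}. For every closed convex semialgebraic set with $\bo$ in its interior, it provides a family $C_t$ with the following properties:
\begin{enumerate}[label=(\roman*)]
\item The family has an analytic and algebraic description for which the method succeeds for every linear objective.
\item It has a polynomial description for which the method succeeds for almost every objective, including any prescribed countable set of objectives.
\item If the problem has a solution, the path is analytic on the closed interval $[0,1]$ and ends at the solution of least norm. Otherwise it tends to infinity.
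\end{enumerate}
Nothing is assumed about the inequalities that define the set. This is an existence theorem, and we claim no bound on the degree or the runtime. We complement it in two ways:
\begin{enumerate}[label=(\alph*)]
\item Theorem~\ref{thm:path} replaces compactness in \cite[Theorem 6]{KN} by a necessary and sufficient condition, and needs only two derivatives.
\item Theorem~\ref{thm:explicit} and Remark~\ref{rem:quasi} give an explicit homotopy that answers the three open problems mentioned above, also for non-algebraic constraints.
\end{enumerate}

\paragraph{Overview}
Section~\ref{sec:path} treats the differential equation for closed convex sets. Section~\ref{sec:poly} constructs polynomial homotopies and proves the main result. Section~\ref{sec:explicit} contains the explicit homotopy, and Section~\ref{sec:outlook} collects open questions.

\section{Homotopies Between Closed Convex Sets}\label{sec:path}

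We first extend the framework of \cite{KN} to unbounded sets, in two steps:
\begin{itemize}
\item Section~\ref{ssec:setup} defines admissible homotopies and their differential equation.
\item Section~\ref{ssec:exist} characterizes when this equation has a solution, and examines the endpoint.
\end{itemize}
Throughout, $n\geqslant2$ and $f(\bx)=\bb^\top\bx$ with $\bb\in\R^n\setminus\{\bo\}$. Gradients and Hessians refer to the space variables, and $a_+=\max(a,0)$.

\subsection{Admissible Homotopies and the Differential Equation}\label{ssec:setup}

As in \cite{KN}, a function $q$ is \emph{strictly quasi-concave} at $\bx$ if $\nabla^2q(\bx)$ is negative definite on $\nabla q(\bx)^\perp$. At a zero of $q$, multiplication by a positive $C^2$ function preserves both this property and the direction of the gradient.

\begin{definition}[Admissible homotopy]
Let $C$ and $C_t$, $t\in[0,1)$, be closed convex subsets of $\R^n$ with non-empty interior. Let $p\colon(t,\bx)\mapsto p_t(\bx)$ be a $C^2$ function on a relatively open set $W\subseteq[0,1)\times\R^n$ that contains all $\{t\}\times\partial C_t$. We call $p$ \emph{admissible} if:
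\begin{enumerate}[label=(\roman*)]
\item At every point of $\partial C_t$, the function $p_t$ vanishes, has non-zero gradient, and is strictly quasi-concave.
\item It is \emph{regular}: a $C^1$ curve $t\mapsto\bx_t$ on an interval with $p_t(\bx_t)=0$ lies on $\partial C_t$ at all times if it does so at one time.
\end{enumerate}
We write $C_t\to C$ if every interior point of $C$ lies in $C_t$ for all $t$ close to $1$, and every limit of points $\bx_i\in C_{t_i}$ with $t_i\to1$ lies in $C$.
\end{definition}

Regularity is automatic if $p$ has no zeros in $W$ besides the boundaries. Let $\Pi$ be the orthogonal projection onto $\bb^\perp$, and set
\[
H(\bx,t)=\big(p_t(\bx),\,\Pi\nabla p_t(\bx)\big)\in\R\times\bb^\perp,\qquad K=\partial_\bx H .
\]
Up to a choice of basis, the initial value problem of \cite{KN} is
\begin{equation}\label{eq:ode}
K(\ba_t,t)\,\frac{\mathrm d\ba_t}{\mathrm dt}+\partial_tH(\ba_t,t)=0,
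\end{equation}
where $\ba_0$ is a given maximizer of $f$ on $C_0$. The equation says that $H(\ba_t,t)$ is constant. Its solutions are therefore the $C^1$ curves of zeros of $H$ that start at $\ba_0$.

\subsection{Existence of the Path of Optimal Solutions}\label{ssec:exist}

The invertibility statement in the next lemma is \cite[Lemma 5]{KN}.

\begin{lemma}\label{lem:local}
Let $p$ be any $C^2$ function. Suppose that $H(\bx,t)=0$, that $\nabla p_t(\bx)\neq\bo$, and that $p_t$ is strictly quasi-concave at $\bx$. Then $K(\bx,t)$ is invertible, and the nearby zeros of $H$ form one $C^1$ curve parametrized by time, which is analytic if $p$ is. A solution of \eqref{eq:ode} along which these assumptions hold is the only solution.
\end{lemma}

\begin{proof}
If $K(\bx,t)\bv=\bo$, then $\bv$ is orthogonal to $\nabla p_t(\bx)$, and $\nabla^2p_t(\bx)\bv$ is parallel to $\bb$, hence to $\nabla p_t(\bx)$. So $\bv^\top\nabla^2p_t(\bx)\bv=0$, which forces $\bv=\bo$. The implicit function theorem gives the curve. It also shows that the closed set of times at which a second solution agrees with the given one is open.
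\end{proof}

\begin{theorem}\label{thm:path}
Let $p$ be admissible and $T\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item Problem \eqref{eq:ode} has a solution on $[0,T)$ if and only if $f$ attains its maximum on $C_t$ for every $t<T$. The solution is then unique, and $\ba_t$ is the unique maximizer on $C_t$.
\item If this holds with $T=1$ and $C_t\to C$, then $\liminf_{t\to1}f(\ba_t)\geqslant\sup_Cf$, and every cluster point of $\ba_t$ for $t\to1$ maximizes $f$ on $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The topological hypersurface $\partial C_t$ lies in the smooth part of $\{p_t=0\}$, so the two agree near $\partial C_t$ by invariance of domain. Hence the tangent hyperplane is the only supporting hyperplane at a boundary point, and the zeros of $H$ on $\partial C_t$ are exactly the maximizers and minimizers of $f$ on $C_t$. There is at most one of each, because strict quasi-concavity excludes segments in $\partial C_t$.

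Let $\bx$ be the maximizer at time $t$, and let $\tau\mapsto\bx_\tau$ be the curve through it from Lemma~\ref{lem:local}. Choose another point $\bx'\in\partial C_t$, so that $f(\bx')<f(\bx)$. Since $\nabla p_t(\bx')\ne\bo$, it lies on a $C^1$ curve $\bx'_\tau$ of zeros of $p_\tau$. By regularity, both curves stay on $\partial C_\tau$. For $\tau$ near $t$ we have $f(\bx'_\tau)<f(\bx_\tau)$, so $\bx_\tau$ is not the minimizer and must be the maximizer. In the same way, minimizers continue to minimizers.

If all maximizers exist, they thus form a $C^1$ curve of zeros of $H$, which solves \eqref{eq:ode}. Conversely, a solution stays on the boundaries by regularity. The times at which it is a maximizer and those at which it is a minimizer form disjoint open sets covering $[0,T)$, and the first contains $0$. So it consists of maximizers.

(ii) For $\bx\in\inte C$ we have $f(\ba_t)\geqslant f(\bx)$ when $t$ is close to $1$. This gives the inequality, and all cluster points lie in $C$.
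\end{proof}

In \cite[Theorem 6]{KN} the path is also continued to $t=1$, on the grounds that it is bounded and continuous. This last step needs an additional hypothesis.

\begin{example}\label{ex:oscillation}
The function
\[
p_t(\bx)=1-x_2^2-(x_1^2-1)_+^4-e^{-1/(1-t)}\Big(x_1-\sin\tfrac1{1-t}\Big)^2
\]
extends to a $C^3$ function on $[0,1]\times\R^2$, and its Hessian is negative definite for $t<1$. For all $t\in[0,1]$, the set $C_t=\{p_t\geqslant0\}$ is compact and convex, with non-empty interior and boundary $\{p_t=0\}$. So all hypotheses of \cite[Theorem 6]{KN} hold. For $f(\bx)=x_2$, the path is $\ba_t=(\sin\frac1{1-t},1)$, which has no limit.
\end{example}

\section{Homotopies for Convex Semialgebraic Sets}\label{sec:poly}

Our sets $C_t$ will be rescaled sublevel sets of a convex function on $\inte C$. After recalling some tools in Section~\ref{ssec:tools}, we proceed as follows:
\begin{itemize}
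\item Section~\ref{ssec:smoothing} smooths a convex function within the semialgebraic class.
\item Section~\ref{ssec:simple} makes the result a simple root of a polynomial, outside a set of codimension two.
\item Section~\ref{ssec:main} builds the homotopy and proves the main result.
\end{itemize}

\subsection{Tools from Real Algebraic Geometry}\label{ssec:tools}

Let $\Omega\subseteq\R^n$ be non-empty, open, convex and semialgebraic. A \emph{Nash function} is a real analytic semialgebraic function. On $\Omega$, these are the analytic functions that are algebraic over the polynomials. We use the basic properties of semialgebraic sets and their dimension \cite{BCR}, and the following facts.
\begin{enumerate}[label=(T\arabic*)]
\item\label{T:strat} \emph{Stratification} \cite[Chapter 9]{BCR}. For every semialgebraic map on $\Omega$ there is a semialgebraic partition $\Omega=S_0\cup\dots\cup S_n$ such that each $S_j$ is empty or a $j$-dimensional $C^3$ submanifold on which the map is $C^3$, and each $S_0\cup\dots\cup S_j$ is closed in $\Omega$.
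\item\label{T:approx} \emph{Approximation} \cite{Ef,Sh}. Let $g,\eta\colon\Omega\to\R$ be semialgebraic, with $g$ of class $C^k$, $k<\infty$, and $\eta$ continuous and positive. Then there is a Nash function $\tilde g$ on $\Omega$ with $|\partial^\alpha(g-\tilde g)|<\eta$ for all $|\alpha|\leqslant k$.
\item\label{T:sep} \emph{Separation} \cite{Mo}, \cite[Section 2.7]{BCR}. For two disjoint closed semialgebraic subsets of $\R^q$ there are polynomials $P_i,Q_i$, with $Q_i>0$ on $\R^q$, such that $\sum_iP_i\sqrt{Q_i}$ is positive on the first set and negative on the second.
\end{enumerate}
A continuous map is \emph{proper} if preimages of compact sets are compact.

\begin{lemma}\label{lem:growth}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\phi\colon\Omega\to[2,\infty)$ and $g\colon\Omega\to\R$ be continuous and semialgebraic, with $\phi$ proper. Then $|g|\leqslant\phi^N$ for all large $N$.
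\item For every continuous semialgebraic $\eta>0$ on $\Omega$, there is a Nash function $\delta$ with $0<\delta<\eta$ and $\|\nabla^2\delta\|\leqslant\frac18$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $r\mapsto\max\{|g(\bx)|\mid\phi(\bx)\leqslant r\}$ is finite, non-decreasing and semialgebraic, so it is bounded by a power of $r\geqslant2$.

(ii) Apply \ref{T:approx} to $3+\|\bx\|^2+1/\dist(\bx,\partial\Omega)$, without the last term if $\Omega=\R^n$. This gives a proper Nash function $\phi\geqslant2$. For $\delta=\phi^{-N}$ we have
\[
\|\nabla^2\delta\|\leqslant N(N+1)\,\phi^{-N}\big(\|\nabla\phi\|^2+\|\nabla^2\phi\|\big).
\]
By (i), applied to the bracket and to $1/\eta$, every large $N$ works.
\end{proof}

\subsection{Smoothing of Convex Semialgebraic Functions}\label{ssec:smoothing}

We replace convolution by a finite construction. Along each stratum we take an envelope of supporting paraboloids, which is smooth near that stratum. We then raise the envelopes by different amounts, so that each is hidden below another one wherever it fails to be smooth. Finally we glue them with a smooth maximum.

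\begin{lemma}\label{lem:max}
For $\ba\in\R^k$ and $\theta>0$, the equation
\begin{equation}\label{eq:max}
\sum_j\Big(1+\frac{a_j-M}{\theta}\Big)_+^3=1
\end{equation}
defines a convex $C^2$ function $M(\ba,\theta)$ with $\max_ja_j\leqslant M<\max_ja_j+\theta$. The derivatives $w_j=\partial M/\partial a_j$ are non-negative with sum $1$, and $0\leqslant\partial_\theta M\leqslant1$.
\end{lemma}

\begin{proof}
The left side is $C^2$, and its derivative in $M$ is negative wherever its value is positive. This gives uniqueness and smoothness. Each summand is at most $1$ and one is positive, which gives the bounds. The function $M(\cdot,1)$ is convex, since its epigraph is the set where the left side is at most $1$. Hence so is its perspective $M(\ba,\theta)=\theta M(\ba/\theta,1)$. Implicit differentiation shows that the $w_j$ are the numbers $(1+(a_j-M)/\theta)_+^2$ divided by their sum, and that $\partial_\theta M=\sum_jw_j(M-a_j)/\theta\in[0,1]$.
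\end{proof}

\begin{theorem}\label{thm:smoothing}
Let $u\colon\Omega\to\R$ be convex and semialgebraic, and let $\varepsilon>0$. There is a Nash function $\tilde u$ on $\Omega$ with $|\tilde u-u|\leqslant\varepsilon$ and $\nabla^2\tilde u\succcurlyeq-\varepsilon I$.
\end{theorem}

\begin{proof}
By scaling we may assume $\varepsilon=1$. Let $\xi(\bz)$ be the subgradient of $u$ at $\bz$ of least norm. It is semialgebraic in $\bz$. Apply \ref{T:strat} to $(u,\xi)$, and ignore all indices with $S_j=\emptyset$. Note that $S_n\neq\emptyset$.

\emph{Step 1: The envelopes.} For $\bx,\bz\in\Omega$ set
\[
\ell(\bx,\bz)=u(\bz)+\xi(\bz)^\top(\bx-\bz)-\tfrac18\|\bx-\bz\|^2,\qquad E_j(\bx)=\sup_{\bz\in S_j}\ell(\bx,\bz).
\]
Convexity of $u$ gives
\begin{equation}\label{eq:below}
\ell(\bx,\bz)\leqslant u(\bx)-\tfrac18\|\bx-\bz\|^2 .
\end{equation}
Thus $E_j\leqslant u-\frac18\dist(\cdot,S_j)^2$, and $E_j=u$ on $S_j$. The function $E_j$ is semialgebraic, and $E_j+\frac18\|\cdot\|^2$ is a finite-valued supremum of affine functions. So $E_j$ is continuous, and $\nabla^2E_j\succcurlyeq-\frac14I$ on the largest open set $O_j$ where $E_j$ is $C^2$. This set is semialgebraic.

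We claim that $S_j\subseteq O_j$. Let $\bz_0\in S_j$. By \eqref{eq:below}, the $C^3$ function $\ell(\bz_0,\cdot)$ on $S_j$ has a maximum at $\bz_0$ with negative definite Hessian. By the implicit function theorem, for $\bx$ near $\bz_0$ the function $\ell(\bx,\cdot)$ has exactly one critical point $\bz(\bx)$ in a fixed small neighborhood of $\bz_0$ in $S_j$, and $\bz(\bx)$ is $C^2$ in $\bx$. Moreover, $\ell(\bx,\bz)\geqslant\ell(\bx,\bz_0)$ implies
\[
\tfrac18\|\bx-\bz\|^2\leqslant u(\bx)-\ell(\bx,\bz_0),
\]
and the right side tends to $0$ as $\bx\to\bz_0$. Since $S_j$ is locally compact, the supremum is attained in that neighborhood for $\bx$ close to $\bz_0$. Hence $E_j(\bx)=\ell(\bx,\bz(\bx))$, which proves the claim.

\emph{Step 2: The heights.} We choose positive Nash functions $\delta_j$ in order of increasing $j$. Given $\delta_i$ for $i<j$, let
\[
A_j=\big\{\bx\in\Omega\setminus O_j\ \big|\ E_i(\bx)\leqslant u(\bx)-\tfrac12\delta_i(\bx)\text{ for all }i<j\big\}.
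\]
This set is semialgebraic and closed in $\Omega$. It misses $S_j$ by Step 1, and it misses $S_i$ for $i<j$ because $E_i=u$ there. As $S_0\cup\dots\cup S_j$ is closed in $\Omega$, each point of $A_j$ has positive distance from $S_j$. So $u-E_j>0$ on $A_j$, and
\[
\eta_j=u-E_j+\dist(\cdot,A_j)
\]
is positive on all of $\Omega$. (If $A_j=\emptyset$, take $\eta_j=1$.) By Lemma~\ref{lem:growth} we can choose $\delta_j$ with
\[
\delta_j<\eta_j,\qquad\delta_j\leqslant\tfrac14,\qquad\delta_j\leqslant\tfrac14\delta_i\ \text{ for }i<j,\qquad\|\nabla^2\delta_j\|\leqslant\tfrac18 .
\]

\emph{Step 3: Gluing.} Define the continuous semialgebraic function
\[
g=M\big((E_j+\delta_j)_j,\ \delta_n\big).
\]
Every point lies in some $S_j$, so $u+\delta_n\leqslant g\leqslant u+\frac12$. Fix $\bx\in\Omega$, and let $J$ be the set of indices with $E_j+\delta_j+\delta_n\geqslant g$ at $\bx$. For $j\in J$ we have $u-E_j\leqslant\delta_j<\eta_j$ at $\bx$, so $\bx\notin A_j$. On the other hand, for all $i<j$,
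\[
E_i+\delta_i\leqslant g\leqslant u+2\delta_j\leqslant u+\tfrac12\delta_i\quad\text{at }\bx .
\]
By the definition of $A_j$, this forces $\bx\in O_j$.

The summands of \eqref{eq:max} with $j\notin J$ vanish near $\bx$. So near $\bx$, the function $g$ is the smooth maximum of the $C^2$ functions $E_j+\delta_j$ with $j\in J$. It is therefore $C^2$, and the chain rule and Lemma~\ref{lem:max} give
\[
\nabla^2g\succcurlyeq\sum_{j\in J}w_j\nabla^2(E_j+\delta_j)+\partial_\theta M\cdot\nabla^2\delta_n\succcurlyeq-\big(\tfrac14+\tfrac18+\tfrac18\big)I=-\tfrac12I .
\]
It remains to apply \ref{T:approx} to $g$ with $k=2$ and $\eta=\frac1{2n}$.
\end{proof}

\subsection{From Nash Functions to Polynomials}\label{ssec:simple}

A Nash function is a root of a polynomial, but other roots may cross it. For instance, $y_1\sqrt{1+y_1^2}$ meets its conjugate along the hyperplane $y_1=0$. The gradient of the polynomial vanishes at such a crossing, and a path cannot avoid a wall of codimension one. We remove these walls by making the interfering roots non-real.

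\begin{lemma}\label{lem:model}
Let $G\colon\Omega\to\R$ be a proper Nash function. There is a Nash map $\sigma\colon\Omega\to\R^q$ of the form $\sigma(\by)=(\by,G(\by),\dots)$ whose image has a Zariski closure $V\subseteq\CC^q$ with the following properties:
\begin{enumerate}[label=(\roman*)]
\item All components of $\sigma$ are integral over the ring $\R[\by,G]$.
\item Near each $\sigma(\by)$, the set $V$ equals the image of the local holomorphic extension of $\sigma$.
\item Every real point of $V$ arises from some $\sigma(\by)$ by changing the signs of some of its positive coordinates, other than the first $n+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin as in \cite{AM}. The integral closure $A$ of $\R[\by,G]$ in its field of fractions is a finitely generated $\R$-algebra. Its elements are Nash functions on $\Omega$, since rings of analytic germs are integrally closed. Let $\sigma_0=(\by,G,\dots)$ be a list of generators, and let $V_0$ be the complex Zariski closure of $\sigma_0(\Omega)$. Its coordinate ring is $A\otimes_\R\CC$, so $V_0$ is normal of dimension $n$. By Zariski's theorem, a normal variety is analytically irreducible at each point. The germ of $V_0$ at $\sigma_0(\by)$ contains the $n$-dimensional image of the holomorphic extension of $\sigma_0$, and hence equals it. So (i) and (ii) hold for $\sigma_0$.

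In particular, $\sigma_0(\Omega)$ is open in the real locus $V_0(\R)$. It is also closed, because $G$ is proper. By \ref{T:sep}, some $\sum_{i=1}^kP_i\sqrt{Q_i}$ is positive on $\sigma_0(\Omega)$ and negative on the rest of $V_0(\R)$. Adjoin coordinates $\rho_0,\dots,\rho_k$ to $V_0$, subject to
\begin{equation}\label{eq:roots}
\rho_i^4=Q_i\quad(1\leqslant i\leqslant k),\qquad\rho_0^2=\sum_{i=1}^kP_i\rho_i^2,
\end{equation}
and extend $\sigma_0$ to $\sigma$ by the positive solutions. The equations are monic, which gives (i). Their Jacobian in $\rho$ is invertible along $\sigma$, which gives (ii). At a real solution we have $\rho_i^2=\sqrt{Q_i}$ for $i\geqslant1$, so $\sum_iP_i\sqrt{Q_i}=\rho_0^2\geqslant0$. The point therefore lies over $\sigma_0(\Omega)$, and \eqref{eq:roots} determines each $\rho_i$ up to sign. This is (iii).
\end{proof}

\begin{proposition}\label{prop:simple}
Let $G\colon\Omega\to[2,\infty)$ be a proper Nash function with $\nabla^2G\succcurlyeq I$. There are an integer $N\geqslant3$, a Nash function $\tilde G$ on $\Omega$, and a polynomial $P\in\R[\by,s]$ such that
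\begin{equation}\label{eq:Gtilde}
|\tilde G-G^N|\leqslant G^{N-1},\qquad\nabla^2\tilde G\succcurlyeq G^{N-1}I,\qquad P(\by,\tilde G(\by))=0,
\end{equation}
and $Z=\{\by\in\Omega\mid\partial_sP(\by,\tilde G(\by))=0\}$ has dimension at most $n-2$.
\end{proposition}

\begin{proof}
Take $\sigma$ and $V$ from Lemma~\ref{lem:model}. The variety $V$ is irreducible of dimension $n$. Write $\pi(\bv)=(v_1,\dots,v_n)$, and consider
\[
\Psi_\bc(\bv)=v_{n+1}^N+\sum_{i=1}^q\big(c_iv_i+c_i'v_i^2\big),\qquad\tilde G=\Psi_\bc\circ\sigma,
\]
where the $2q$ entries $c_i,c_i'$ of $\bc$ are positive with sum less than $1$.

\emph{Step 1: The exponent.} By Lemma~\ref{lem:growth}, for large $N$ the components of $\sigma$, their squares, and the Hessians of both are bounded in norm by $G^{N-1}$. Since $\nabla^2(G^N)\succcurlyeq NG^{N-1}I$, the two inequalities in \eqref{eq:Gtilde} follow. By integrality, there are constants $L,N_0$ with
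\[
\|\bv\|\leqslant L\big(1+\|\pi(\bv)\|+|v_{n+1}|\big)^{N_0}\quad\text{on }V .
\]
We also require $N>2N_0$. Then a bound on $\pi(\bv)$ and $\Psi_\bc(\bv)$ gives a bound on $v_{n+1}$, and hence on $\bv$. So $(\pi,\Psi_\bc)\colon V\to\CC^{n+1}$ is proper, and in particular has finite fibers. Its image is thus an irreducible algebraic hypersurface, invariant under conjugation. It is the zero set of a real polynomial $P$ that is irreducible over $\CC$, and $P(\by,\tilde G(\by))=0$.

\emph{Step 2: Good points.} Call $\by\in\Omega$ \emph{good} if
\begin{equation}\label{eq:collision}
\bv\in V,\qquad\pi(\bv)=\by,\qquad\Psi_\bc(\bv)=\Psi_\bc(\sigma(\by))
\end{equation}
has no solution besides $\bv=\sigma(\by)$. Let $\by$ be good. By properness and Lemma~\ref{lem:model}(ii), the complex zero set of $P$ near $(\by,\tilde G(\by))$ is the graph of the holomorphic extension of $\tilde G$. So $P$ is locally a unit times a power of $s-\tilde G$. The power is $1$, because the gradient of an irreducible polynomial is non-zero on a dense subset of its complex zeros. Hence $\by\notin Z$. It remains to choose $\bc$ so that all points outside a set of dimension at most $n-2$ are good.

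\emph{Step 3: Real solutions.} Let $\bv\neq\sigma(\by)$ be a real point of $V$ over $\by$. By Lemma~\ref{lem:model}(iii), it has the same coordinate $v_{n+1}$ and the same squares $v_i^2$ as $\sigma(\by)$, but a strictly smaller value of $\sum_ic_iv_i$. So it does not solve \eqref{eq:collision}.

\emph{Step 4: Non-real solutions.} Let $P_0(\by,s)$ be an irreducible real polynomial with $P_0(\by,G(\by))=0$. Its coefficients with respect to $s$ have no common factor, so their common real zeros form a set $Z_0$ of dimension at most $n-2$. Over each $\by\in\Omega\setminus Z_0$, the coordinate $v_{n+1}$ takes finitely many values on $V$, and by integrality the fiber is finite. Hence
\[
Y=\{\bv\in V\setminus\R^q\mid\pi(\bv)\in\Omega\setminus Z_0\}
\]
is a semialgebraic subset of $\CC^q=\R^{2q}$ of dimension at most $n$.

Fix $\bv\in Y$ and $\by=\pi(\bv)$. Choose a non-real coordinate $v_i$, and let $a\in\R$ be the corresponding coordinate of $\sigma(\by)$. The numbers $v_i-a$ and $v_i^2-a^2$ are linearly independent over $\R$, as their quotient $v_i+a$ is not real. They are the coefficients of $c_i$ and $c_i'$ in the last equation of \eqref{eq:collision}. This equation therefore confines $\bc$ to a real affine subspace of codimension two.

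Consequently, the pairs $(\bc,\bv)$ with $\bv\in Y$ that solve \eqref{eq:collision} form a semialgebraic set of dimension at most $2q+n-2$. For almost every $\bc$, its fiber $Y_\bc$ has dimension at most $n-2$. For such a $\bc$, all points of $\Omega$ outside $Z_0\cup\pi(Y_\bc)$ are good.
\end{proof}

\subsection{Existence of a Polynomial Homotopy}\label{ssec:main}

We can now prove the main result. For a closed convex set $C$ with $\bo\in\inte C$, we use its \emph{gauge} $\gamma(\by)=\inf\{r>0\mid\by\in rC\}$. It is convex, and $\inte C=\{\gamma<1\}$.

\begin{theorem}\label{thm:main}
Let $C\subseteq\R^n$ be closed, convex and semialgebraic with $\bo\in\inte C$, and let $B\subseteq\R^n\setminus\{\bo\}$ be countable. There are
\begin{itemize}
\item compact convex sets $C_t$, $t\in[0,1)$, with $C_0$ the unit ball and $C_t\to C$,
\item a polynomial $p\in\R[t,\bx]$ with $p_0=1-\|\bx\|^2$ and $p_t=0$ on $\partial C_t$,
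\item a semialgebraic set $\mathcal E\subseteq\R^n\setminus B$ of dimension less than $n$,
\end{itemize}
such that the following holds for every objective $\bb\ne\bo$:
\begin{enumerate}[label=(\roman*)]
\item The family has an admissible Nash homotopy $\tilde p$, independent of $\bb$. The maximizers $\ba_t$ of $f$ on $C_t$ form the unique solution of \eqref{eq:ode} for $\tilde p$.
\item If $\bb\notin\mathcal E$, they also form the unique solution of \eqref{eq:ode} for the polynomial $p$, and its matrix $K(\ba_t,t)$ is invertible for all $t<1$.
\item We have $f(\ba_t)\to\sup_Cf$. If the supremum is attained, the path extends analytically to $[0,1]$, and $\ba_1$ is the maximizer of least norm. Otherwise $\|\ba_t\|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: A convex exhaustion function.} Let $\Omega=\inte C$ and
\[
u(\by)=\frac{\|\by\|^2}{1-\gamma(\by)},\qquad\psi(\theta)=1+\frac1{1-\theta}.
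\]
The function $u$ is semialgebraic and proper on $\Omega$. It is convex, because $\|\by\|^2/r$ is jointly convex and non-increasing in $r>0$, while $1-\gamma$ is concave. Take $\tilde u$ from Theorem~\ref{thm:smoothing} with $\varepsilon=1$, and put $G=\tilde u+\|\by\|^2+3$. Then $G$ is a proper Nash function with
\[
G\geqslant2+\|\by\|^2,\qquad\nabla^2G\succcurlyeq I,\qquad\big|G-\|\by\|^2\psi(\gamma(\by))\big|\leqslant4 .
\]
Take $N,\tilde G,P,Z$ from Proposition~\ref{prop:simple}.

\emph{Step 2: Normalization.} Pick $\by_0\in\Omega\setminus Z$ and write $\bw=\by-\by_0$. For large $\kappa>0$, we can add a convex quadratic polynomial to $\tilde G$ so that the sum $F_0$ equals $\kappa\|\bw\|^2+O(\|\bw\|^3)$ near $\by_0$. Set
\[
F=\kappa^{-1}\big(F_0+\|\bw\|^2\,\be^\top\bw\big)
\]
for a small vector $\be\in\R^n$. The Hessian of the cubic term has norm at most $6\|\be\|\|\bw\|\leqslant\frac12G^{N-1}$. So $\nabla^2F\succ0$ on $\Omega$, and $F\geqslant F(\by_0)=0$. Define
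\[
\mathcal E=\{\lambda\nabla F(\by)\mid\lambda>0,\ \by\in Z\},
\]
a semialgebraic set of dimension at most $n-1$. Fix $\bb\in B$. For each $\by\in Z$ and $\lambda\in\R$, exactly one $\be$ solves
\[
\nabla F_0(\by)+\big(\|\bw\|^2I+2\bw\bw^\top\big)\be=\lambda\bb,
\]
since $\bw\neq\bo$. The left side is $\kappa\nabla F(\by)$. So the vectors $\be$ for which $\bb\in\mathcal E$ lie in a set of dimension at most $n-1$. As $B$ is countable, we can choose $\be$ with $\mathcal E\cap B=\emptyset$.

The added polynomials are bounded by a multiple of $G^2$. Hence $|\kappa F-G^N|$ is bounded by a multiple of $G^{N-1}$. Since $|a^N-G^N|\geqslant|a-G|\,G^{N-1}$ for $a\geqslant0$, there is a constant $L$ with
\begin{equation}\label{eq:shape}
\big|(\kappa F(\by))^{1/N}-\|\by\|^2\psi(\gamma(\by))\big|\leqslant L\quad\text{on }\Omega .
\end{equation}
In particular, $F$ is proper.

The function $R=\kappa F-\tilde G$ is a polynomial, and so is $\hat P(\by,s)=P(\by,\kappa s-R(\by))$. Division by $s-F$ gives
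\[
\hat P(\by,s)=U(\by,s)\,\big(s-F(\by)\big),
\]
where $U$ is Nash on $\Omega\times\R$, and $U(\by,F(\by))\neq0$ for $\by\notin Z$. Rescale $\hat P$ so that $U(\by_0,0)=1$. The set $\Omega\setminus Z$ is connected, because $Z$ has codimension at least two. Thus $U(\by,F(\by))>0$ on it.

\emph{Step 3: The Nash homotopy.} Let $r$ be a positive integer, to be fixed in Step 6. Put
\[
\Lambda_t(\bx)=\by_0+t(\bx-t\by_0),\qquad s(t)=\frac{t^2}{(1-t)^r},\qquad\tilde p_t(\bx)=\frac{s(t)-F(\Lambda_t(\bx))}{t^2}
\]
on $W=\{(t,\bx)\mid0\leqslant t<1,\ \Lambda_t(\bx)\in\Omega\}$. The Taylor expansion of $F$ at $\by_0$ shows that $\tilde p$ is analytic also at $t=0$, with $\tilde p_0=1-\|\bx\|^2$. We have $\nabla^2\tilde p_t=-(\nabla^2F)\circ\Lambda_t\prec0$ and $\tilde p_t(t\by_0)>0$. As $F$ is proper, $C_t=\{\tilde p_t\geqslant0\}$ is compact and convex with boundary $\{\tilde p_t=0\}$, and $\tilde p$ is admissible. Since $s(t)\to\infty$ and $\Lambda_t$ tends to the identity, $C_t\to C$. Theorem~\ref{thm:path} gives (i), and the path is analytic on $[0,1)$ by Lemma~\ref{lem:local}.

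For $s>0$, let $\by_\bb(s)$ be the maximizer of $f$ on $\{F\leqslant s\}$. There $F=s$, and $\nabla F$ is a positive multiple of $\bb$. By construction,
\begin{equation}\label{eq:paths}
\Lambda_t(\ba_t)=\by_\bb(s(t))\quad\text{for }0<t<1 .
\end{equation}

\emph{Step 4: The polynomial homotopy.} Let $D$ be the degree of $\hat P$ in $s$, and define
\[
p_t(\bx)=t^{-2}(1-t)^{rD}\,\hat P\big(\Lambda_t(\bx),s(t)\big).
\]
On $W$ we have
\begin{equation}\label{eq:factor}
p_t(\bx)=(1-t)^{rD}\,U\big(\Lambda_t(\bx),s(t)\big)\,\tilde p_t(\bx).
\end{equation}
The function $t^2p$ is a polynomial, and $p$ is analytic at $t=0$ by \eqref{eq:factor}. So $p$ is a polynomial. It vanishes on the boundaries, and $p_0=\tilde p_0$.

Let $\bb\notin\mathcal E$. Then $\by_\bb(s)\notin Z$ for all $s>0$, and also $\Lambda_0(\ba_0)=\by_0\notin Z$. By \eqref{eq:paths}, the factor in front of $\tilde p$ in \eqref{eq:factor} is positive along the whole path. So the path solves \eqref{eq:ode} for $p$, and the assumptions of Lemma~\ref{lem:local} hold along it. This proves (ii).

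\emph{Step 5: The endpoint.} The sets $\{F\leqslant s\}$ exhaust $\Omega$. Hence $f(\by_\bb(s))\to\sup_Cf$, and the same holds for $f(\ba_t)$ by \eqref{eq:paths}. If the supremum is not attained, the path has no cluster point by Theorem~\ref{thm:path}(ii), so $\|\ba_t\|\to\infty$.

Otherwise, let $\bx^*$ be the maximizer of least norm. Then $f(\bx^*)>0$, $\gamma(\bx^*)=1$, and $f\leqslant f(\bx^*)\gamma$ on $\R^n$. For large $s$, write $\by=\by_\bb(s)$ and $\theta=f(\by)/f(\bx^*)\in(0,1)$. Then $\gamma(\by)\geqslant\theta$. The point $\theta\bx^*\in\Omega$ has the same objective value as $\by$, so it is not interior to $\{F\leqslant s\}$. Thus $F(\theta\bx^*)\geqslant F(\by)$, and \eqref{eq:shape} gives
\[
\|\by\|^2\psi(\theta)\leqslant\|\by\|^2\psi(\gamma(\by))\leqslant\theta^2\|\bx^*\|^2\psi(\theta)+2L .
\]
Dividing by $\psi(\theta)$ yields $\|\by\|^2\leqslant\|\bx^*\|^2+2L(1-\theta)$. As $s\to\infty$ we have $\theta\to1$. So $\by_\bb(s)$ is bounded, and each cluster point is a maximizer of norm at most $\|\bx^*\|$. Therefore $\by_\bb(s)\to\bx^*$ and $\ba_t\to\bx^*$.

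\emph{Step 6: Analyticity at the endpoint.} Each coordinate of $\by_\bb(s)$ is semialgebraic in $(\bb,s)$ and does not depend on $r$. Describe its graph by signs of finitely many polynomials. For fixed $\bb$, the graph is a plane curve, so it lies in the zero set of the product of those polynomials that do not specialize to zero. Hence each coordinate satisfies a non-zero polynomial equation over $\R[s]$ whose degree is at most some $N_1$ independent of $\bb$.

Set $r=N_1!$. By the Newton--Puiseux theorem, a bounded path $\by_\bb(s)$ is a convergent power series in $s^{-1/r}$ for large $s$. The function $s(t)^{-1/r}=(1-t)\,t^{-2/r}$ is analytic at $t=1$. By \eqref{eq:paths}, so is $\ba_t$, which completes the proof of (iii).
\end{proof}

\begin{remark}
Semialgebraicity is necessary. Suppose that $C_t\to C$ and that a non-zero polynomial $p$ satisfies $p_t=0$ on $\partial C_t$. After dividing by a power of $1-t$, we may assume that $p_1$ is non-zero. Arbitrarily close to any point of $\partial C$ there is a segment from $\inte C$ to the complement of $C$, and it meets $\partial C_t$ for all $t$ near $1$. So $p_1$ vanishes on $\partial C$. Thus $C$ is the closure of a union of connected components of $\{p_1\neq0\}$, and is semialgebraic.
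\end{remark}

\begin{remark}
Theorem~\ref{thm:main} applies to sets that are not defined by simultaneous polynomial inequalities, and to the sets of \cite{Sc} without semidefinite representation. Since unbounded sets are allowed, it also covers every concave semialgebraic objective $\R^n\to\R$, smooth or not, by passing to a translate of its hypograph over $C$.
\end{remark}

\section{An Explicit Homotopy for Several Constraints}\label{sec:explicit}

When the individual constraints define convex sets, a closed formula can often replace the general construction. It is a variant of the regularized logarithmic barrier \cite{FM}, written as a deformation of the feasible set. The scaling $\bx\mapsto t\bx$ is taken from \cite{KN}.

Let $h$ be a real zero polynomial of degree $d$, so that $h(\bo)>0$ and $h$ has only real roots on each line through $\bo$. Its rigidly convex set $\mathcal R(h)$ is the closure of the component of $\bo$ in $\{h>0\}$. We allow $h=1$. Let $g_1,\dots,g_m$ be concave $C^2$ functions on $\R^n$ that are positive at $\bo$. Normalize $h(\bo)=g_j(\bo)=1$, and set
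\[
C=\mathcal R(h)\cap\{g_1\geqslant0,\dots,g_m\geqslant0\},\qquad P=hg_1\cdots g_m,\qquad\nu=d+m\geqslant1 .
\]
For a smooth function $\omega\colon[0,1)\to[\nu,\infty)$, define
\begin{equation}\label{eq:explicit}
p_t(\bx)=P(t\bx)-\big((1-t)\|\bx\|^2\big)^{\omega(t)},\qquad C_t=\{\bx\mid t\bx\in C,\ p_t(\bx)\geqslant0\}.
\end{equation}

\begin{theorem}\label{thm:explicit}
The sets $C_t$ are compact, $C_0$ is the unit ball, and $C_t\to C$. The homotopy \eqref{eq:explicit} is admissible on $W=\{(t,\bx)\mid t\bx\in\inte C,\ \bx\neq\bo\}$, so \eqref{eq:ode} has a unique solution for every objective. If $f$ has no maximizer on $C$, then $\|\ba_t\|\to\infty$. Otherwise, let $\bx^*$ be the maximizer of least norm.
\begin{enumerate}[label=(\roman*)]
\item For $0<t<1$, the point $t\ba_t$ lies in $C$, and
\[
1-\frac{f(t\ba_t)}{f(\bx^*)}\leqslant\Big(\frac{(1-t)\|\bx^*\|^2}{t^2}\Big)^{\omega(t)/\nu},\qquad\Big(1-\frac{\nu}{2\omega(t)}\Big)\|t\ba_t\|\leqslant\|\bx^*\| .
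\]
\item If $\omega(t)\to\infty$, then $\ba_t\to\bx^*$.
\item If $\omega=\nu$ and all $g_j$ are polynomials, then $p$ is a polynomial and $\ba_t$ converges to a maximizer.
\end{enumerate}
\end{theorem}

\begin{proof}
By G\aa rding's inequality \cite{Ga}, $h^{1/d}$ is concave on $\mathcal R(h)$ if $d\geqslant1$. Weighted geometric means preserve concavity, so $P^{1/\nu}$ and $P^{1/\omega(t)}$ are concave on $C$. They are positive in the interior and vanish on the boundary. Consider
\[
q_t(\bx)=P(t\bx)^{1/\omega(t)}-(1-t)\|\bx\|^2 .
\]
Its Hessian is negative definite where $t\bx\in\inte C$. It is positive at $\bo$, negative where $t\bx\in\partial C$, and tends to $-\infty$ at infinity. So $C_t=\{q_t\geqslant0\}$ is compact and convex, and $q$ is admissible on $W$. There, $p$ is $q$ times a positive $C^2$ function, by the identity
\[
\alpha^\omega-\beta^\omega=(\alpha-\beta)\,\omega\int_0^1\big(\tau\alpha+(1-\tau)\beta\big)^{\omega-1}\,\mathrm d\tau\qquad(\alpha,\beta>0).
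\]
Hence $p$ is admissible. The convergence $C_t\to C$ is immediate from \eqref{eq:explicit}. Theorem~\ref{thm:path} gives the unique solution, and its divergence when there is no maximizer.

(i) Let $\eta$ be the right side of the first inequality. As $f(\ba_t)>0$, we may assume $\eta<1$. Concavity gives $P((1-\eta)\bx^*)\geqslant\eta^\nu$. So $(1-\eta)\bx^*/t\in C_t$, and the first inequality follows.

For the second, put $\by=t\ba_t\in\inte C$. Concavity of $P^{1/\nu}$ and $P(\bx^*)\geqslant0$ give $-\nabla\log P(\by)^\top(\bx^*-\by)\leqslant\nu$. The vector $\bb$ is a positive multiple of
\[
-\frac{\nabla p_t(\ba_t)}{P(\by)}=-t\,\nabla\log P(\by)+2\omega(t)\frac{\ba_t}{\|\ba_t\|^2}.
\]
Taking the inner product with $\bx^*-\by$ yields $0\leqslant t\nu+2\omega(t)\big(\|\bx^*\|/\|\ba_t\|-t\big)$, which is the claim.

(ii) By (i), the path is bounded, and its cluster points are maximizers of norm at most $\|\bx^*\|$.

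(iii) The path is bounded and semialgebraic, so it converges. The limit is optimal by Theorem~\ref{thm:path}.
\end{proof}

\begin{remark}\label{rem:quasi}
Concavity of the constraints can be dropped. Let $g$ be $C^2$ with $g(\bo)>0$. Suppose that $\{g\geqslant0\}$ is convex, as it is for quasi-concave $g$, and that $\nabla g\neq\bo$ on its boundary. Let $\gamma$ be the gauge of this set. At a boundary point $\bz$, the tangent hyperplane is supporting and so misses $\bo$. Hence $\nabla g(\bz)^\top\bz\neq0$, and the implicit function theorem for $g(\bx/\gamma)=0$ shows that $\gamma$ is $C^2$ wherever it is positive. Then
\[
\hat g=1-(2\gamma-1)_+^3
\]
is a concave $C^2$ function with $\hat g(\bo)=1$ and $\{\hat g\geqslant0\}=\{g\geqslant0\}$, to which Theorem~\ref{thm:explicit} applies. To evaluate $\hat g$ and its derivatives, one locates the boundary point on a ray and differentiates $g$ there.
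\end{remark}

\section{Conclusion and Open Questions}\label{sec:outlook}

We have shown that polynomial homotopies reach exactly the semialgebraic ones among the closed convex sets with non-empty interior (Theorem~\ref{thm:main}), and that their paths can be made analytic up to the optimal point. Boundedness is needed neither for the feasible set nor for the correctness theorem (Theorem~\ref{thm:path}), and several constraints can be handled by an explicit formula (Theorem~\ref{thm:explicit}).

Two questions remain open:
\begin{itemize}
\item Can the exceptional set $\mathcal E$ be made empty? It comes from pairs of non-real roots that meet the real one in codimension two. Our argument avoids these points but does not remove them.
\item How large must the degree of $p$ be in terms of a description of $C$? Our construction relies on stratification and normalization and is not meant to be practical.
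\end{itemize}
We also do not address the runtime analysis asked for in \cite{KN}. The matrix $K$ may become singular as $t\to1$, even along an analytic path, and a complexity bound would have to control this degeneration.

\end{document}
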